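\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\local}{\mathrm{local}}
\newcommand{\glob}{\mathrm{global}}
\newcommand{\bg}{\mathrm{bg}}
\newcommand{\ve}{\varepsilon}

\title{The Jain--Yao algorithm for mixed packing and covering semidefinite
programs is sequential in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Yao~\cite{JY12} gave an algorithm for semidefinite programs with $m$
variables, an $n\times n$ packing constraint and diagonal covering constraints.
They claimed that for fixed accuracy $\ve$ it takes polylogarithmically many
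iterations. The proof is known to have a gap, and whether the claim holds was
left open. We show that it fails. For all small $\ve$ and large $m,n$ we
construct feasible instances on which the algorithm changes one variable at a
time for $\Omega(\min\{m,n\}\log(mn)/\ve^2)$ iterations. For $m\ge n$ this is
its worst case up to a constant factor. For every fixed small $\ve$,
approximating a coordinate of its output within $1/20$ is $\mathsf{P}$-hard, and
it can take $\Omega(\min\{m,n\})$ iterations even on positive semidefinite
programs. These lower bounds are specific to the algorithm. We prove that
recomputing its threshold in every iteration, and adding a time-out, gives a
correct algorithm with the number of iterations originally claimed.
\end{abstract}

\section{Introduction}

Packing and covering linear programs can be approximated in polylogarithmically
many parallel iterations, whatever their width~\cite{LN93,Young01,MRWZ16}. The
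same is true of positive (that is, pure packing) semidefinite
programs~\cite{JY11,ALO16,PTZ16}. Jain and Yao~\cite{JY12} proposed to carry
Young's algorithm~\cite{Young01} over to the following mixed problem. We write
$P(x)=\sum_jx_jP_j$ and $C(x)=\sum_jx_jC_j$, and $\preceq$ is the L\"owner order.

\medskip
\noindent{\bf Q1:} The input consists of nonzero $n\times n$ positive
semidefinite matrices $P_1,\dots,P_m$, non-negative diagonal $n\times n$
matrices $C_1,\dots,C_m$, and $\ve\in(0,1/2]$. It is \emph{feasible} if some
$u\ge0$ has $P(u)\preceq I\preceq C(u)$. Either report correctly that it is
infeasible, or find $x\ge 0$ with
\[P(x)\preceq(1+O(\ve))I\quad\text{and}\quad C(x)\succeq I.\]

\noindent
Positive semidefinite programs, in feasibility form, are the case $C_j=c_jI$.

The algorithm of~\cite{JY12}, which we call JY, works in \emph{phases}. During a
phase it keeps a threshold fixed and repeatedly increases all variables whose
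price is below the threshold. The claimed number of iterations is
$O(\ve^{-4}\log^2(mn)\log(mn/\ve))$. The bound on the length of a
phase~\cite[Lemma~8]{JY12} assumes that prices never fall. Allen-Zhu, Lee and
Orecchia~\cite[Section~2]{ALO16} pointed out that this is false for matrices,
and left open whether the analysis can be fixed. A falling price does not by
itself make the algorithm slow. The paper that raised the objection, for
instance, gives a fast algorithm whose prices also fall.

We settle the question. Below, $\ve$ is smaller than an absolute constant, and
$m,n$ are sufficiently large.
\begin{itemize}
\item There are feasible instances on which JY changes a single variable per
iteration for $\Omega(\min\{m,n\}\log(mn)/\ve^2)$ iterations. On no instance
does it exceed $O(n\log(mn)/\ve^2)$ iterations (Theorem~\ref{thm:main}). The
latter is the bound that holds for the sequential version of the method. So for
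$m\ge n$, updating variables in parallel gains only a constant factor in the
worst case. Our matrices are block diagonal with blocks of size at most two.
With blocks of size one, Young's analysis applies.
\item For fixed $\ve$, it is $\mathsf{P}$-hard to approximate a coordinate of
the output of JY within $1/20$ (Theorem~\ref{thm:hard}). Unless
$\mathsf{P}=\mathsf{NC}$, no other implementation reproduces this output in
$\mathsf{NC}$.
\item For fixed $\ve$, JY can take $\Omega(\min\{m,n\})$ iterations on feasible
positive semidefinite programs (Theorem~\ref{thm:pure}).
\item The phases are the only obstacle. If the threshold is recomputed in every
iteration, the claimed bound holds on all feasible instances, and a time-out
handles the others (Theorem~\ref{thm:repair}). A time-out alone cannot help,
because our hard instances are feasible.
\end{itemize}
We count iterations in exact arithmetic. We prove no lower bound for {\bf Q1}
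itself, and we do not claim that the exponent of $\ve$ in the last result is
optimal.

The closest earlier work is the following. The first version of the packing
algorithm of Peng and Tangwongsan had the same gap. The revision with
Zhang~\cite{PTZ16} has no phases and is analysed by averaging over iterations.
Our repair takes that idea and adds an argument for many covering constraints.
Jambulapati, Lee, Li, Padmanabhan and Tian~\cite{JLLPT20} announced an algorithm
for a class containing {\bf Q1}, but retracted its iteration bound because of a
similar monotonicity claim. The lower bounds for linear programs of Klein and
Young~\cite{KY15} and of Diakonikolas and Kornowski~\cite{DK26} concern accuracy
and width, and do not separate JY from Young's algorithm. Encoding a circuit by
positive linear constraints goes back to Trevisan and Xhafa~\cite{TX98}, where
the accuracy must improve as the circuit grows. In our reduction it is constant.

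\section{Construction and analysis}

Figure~\ref{fig:alg} restates JY. The \emph{load} of a covering coordinate is
the corresponding diagonal entry of $C(x)$. We read the projection step
of~\cite{JY12} as the deletion step of~\cite{Young01}: a coordinate is removed
once its load exceeds $N$, and is ignored from then on. Our lower bounds on the
number of iterations do not depend on this reading, since they are reached
before any load exceeds $N$.

\begin{figure}[ht]
\noindent\hrulefill
{\small
\begin{enumerate}
\item Start from $x=x^0$, where $x^0_j=1/(m\norm{P_j})$. Let
$N=(\norm{P(x^0)}+2\ln n+\ln m)/\ve$.
\item Repeat as long as some load is below $N$.
\begin{enumerate}
\item Compute the following, where a zero denominator gives $\infty$:
\[\local_j(x)=\frac{\tr(e^{P(x)}P_j)}{\tr(e^{-C(x)}C_j)},\qquad
\glob(x)=\frac{\tr e^{P(x)}}{\tr e^{-C(x)}}.\]
\item Call $j$ \emph{eligible} if $\local_j(x)\le(1+\ve)g$. If $g$ is undefined
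or no variable is eligible, start a new phase with $g=\glob(x)$.
\item If $\local_j(x)>\glob(x)$ for all $j$, stop and report $\mathsf{infeasible}$.
\item Let $\alpha_j=\delta x_j$ for eligible $j$ and $\alpha_j=0$ otherwise,
where $\delta$ makes $\max\{\norm{P(\alpha)},\norm{C(\alpha)}\}=\ve$. Add
$\alpha$ to $x$.
\end{enumerate}
\item Output $x^*=x/N$.
\end{enumerate}}
\noindent\hrulefill
\caption{The algorithm JY. Note that $N=\Theta(\log(mn)/\ve)$.}\label{fig:alg}
\end{figure}

The approximation guarantee of~\cite{JY12} is unaffected by the gap. We use it
in the following form, and recall the proof in the appendix.

\begin{lemma}[{\cite[Lemmas 2--6]{JY12}}]\label{lem:jy}
On a feasible instance, step 2(c) never stops the algorithm. On every instance,
$\norm{P(x)}\le(1+O(\ve))N$ at all times. Both statements remain true if $g$ is
reset to $\glob(x)$ in every iteration.
\end{lemma}

\subsection*{Idea of the construction}

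In a suitable $2\times2$ block, increasing one variable slightly lowers the
price of another. We arrange variables in a chain, each priced just above the
threshold, so that each step makes the next variable eligible. A phase then
lasts as long as the chain.

For a tight bound this has to happen in $\Omega(N/\ve)$ phases. We make the run
periodic by arranging that the increments add up to a multiple of the identity.
There are two chains, which run in alternate phases, and each restores the
blocks used by the other. A heavy \emph{driver} variable opens every phase and
pushes $\glob(x)$ past the threshold. This is what allows almost nothing to be
eligible although the instance is feasible. Finally, every link of a chain can
offer a choice of variables, with wrong choices made expensive by earlier links.
The chain then evaluates a circuit.

\subsection*{The instance}

Fix a sufficiently small rational constant $\beta>0$, and let
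\[\kappa=\beta^3,\qquad \eta=\beta^6,\qquad 0<\ve\le\ve_0=\beta^7.\]
Up to the end of the correctness analysis, the constants in $O(\cdot)$ and
$\Omega(\cdot)$ do not depend on $\beta$. Let $B_0=\diag(\beta,-\beta)$. Let $Q$
and $R$ be the orthogonal projections onto the lines spanned by $(1,1)$ and
$(1-\beta,-1)$. For symmetric $2\times2$ matrices define the symmetric bilinear
form
\[H(M,M')=\int_0^1\tr\bigl(e^{sB_0}Me^{(1-s)B_0}M'\bigr)\,ds.\]
The next lemma, proved in the appendix, is the source of falling prices.

\begin{lemma}\label{lem:block}
Let $X,\Delta,M$ be symmetric $2\times 2$ matrices with $\norm M\le1$ and
$\norm{X-B_0},\norm\Delta=O(\tau)$, where $\tau\le1$. Then
\[\tr(e^{X+\Delta}M)-\tr(e^XM)=H(\Delta,M)+O(\tau^2),\qquad
H(\Delta,M)=\tr(\Delta M)+O(\beta\tau).\]
Moreover $\norm{Q+R-I}=O(\beta)$ and $H(Q,R)=-\beta^2/12+O(\beta^3)$.
\end{lemma}

Take a circuit with nodes $1,\dots,L$ in topological order. Each node is a
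constant or a NAND gate with two incoming wires, and has at most two outgoing
wires. Add a node $0$ without wires. Let $m,n\ge L/\beta$. A \emph{position} is
a pair $(\sigma,k)$ with $\sigma\in\{0,1\}$ and $0\le k\le L$. We write
$\bar\sigma=1-\sigma$.

\paragraph{Coordinates.}
The packing matrices are block diagonal. They have a $2\times2$ block
$U_{\sigma,k}$ for each position with $k\ge1$, and two $1\times1$ blocks
$(e,0),(e,1)$ for each wire $e$. The covering matrices have a group
$\Gamma_{\sigma,k}$ of eight coordinates for each position, and one \emph{timer}
coordinate. In both cases the remaining $n-O(L)$ coordinates form the
\emph{bulk}. Put
\[S_1=\tfrac32I-Q-R-2\kappa R,\qquad S_k=\tfrac32I-Q-R\quad(k\ge2).\]
Each $S_k$ equals $\frac12I+O(\beta)$ and so is positive definite.

\paragraph{Variables.}
Blocks and entries that are not mentioned are zero.
\begin{itemize}
\item The \emph{driver} $d$ has $P_d=\frac34I$ on the bulk and $P_d=\kappa R$ on
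each of $U_{0,1}$ and $U_{1,1}$. The matrix $C_d$ is $\frac34$ on the bulk and
$1$ on the timer.
\item There is a \emph{node variable} $j=(\sigma,k,s)$ for each position and
each assignment $s$ of bits to the wires entering node $k$. The matrix $C_j$ is
$1$ on $\Gamma_{\sigma,k}$ and $\frac12$ on $\Gamma_{\bar\sigma,k}$. The matrix
$P_j$ is
\begin{itemize}
\item $R$ on $U_{\sigma,k}$ and $S_k$ on $U_{\bar\sigma,k}$, if $k\ge1$;
\item $Q$ on $U_{\sigma,k+1}$, if $k<L$;
\item $\frac34$ on $(e,1-s_e)$ for each incoming wire $e$;
\item $\frac34$ on $(e,v)$ for each outgoing wire $e$, where $v$ is the value of
node $k$ on input $s$.
\end{itemize}
The variable is \emph{correct} if $s$ lists the true values of the incoming
wires. Each position has exactly one correct variable.
\item The other $m'=m-O(L)$ variables are identical \emph{background} variables.
Their only role is to set the initial state, and they are specified below.
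\end{itemize}
The driver and all node variables satisfy $\max\{\norm{P_j},\norm{C_j}\}=1$.

\paragraph{Schedule.}
For $h=0,1,2,\dots$, \emph{sweep} $h$ is the following list of $L+2$ variables:
the driver, and then the correct variables of $(\sigma,0),\dots,(\sigma,L)$,
where $\sigma=h\bmod2$. The \emph{schedule} is the concatenation of the sweeps.
Sweeps $2i$ and $2i+1$ form a \emph{round}.

If a wire $e$ has true value $v$, then in every sweep its source contributes
$\frac34$ to $(e,v)$ and its target contributes $\frac34$ to $(e,1-v)$. Together
with the definition of $S_k$, this gives
\begin{equation}\label{eq:round}
\sum_{j\text{ in a round}}P_j=\tfrac32I,\qquad
\sum_{j\text{ in a round}}C_j=\tfrac32I+\tfrac12\Pi,
\end{equation}
where $\Pi$ projects onto the timer and the driver is counted twice. Scaling by
$\frac23$ shows that the instance is feasible.

Let $z^t_j$ be $\ve$ times the number of occurrences of $j$ among the first $t$
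entries of the schedule. Let $B$ equal $B_0$ on every $U_{\sigma,k}$ and $0$
elsewhere. For a positive diagonal matrix $Y$, chosen next, define \emph{state}
$t$ by
\[X_t=B+P(z^t),\quad Y_t=Ye^{-C(z^t)},\quad
a_j(t)=\tr(e^{X_t}P_j),\quad b_j(t)=\tr(Y_tC_j).\]
The states of sweep $h$ are $t=h(L+2),\dots,(h+1)(L+2)$, so consecutive sweeps
share a state. A variable is \emph{due} in the state just before its step. Put
$g_h=e^{3h\ve/2}$.

\paragraph{Weights.}
Let $j$ be the correct variable of $(\sigma,k)$, and let $A_{\sigma,k}$ be the
value of $a_j$ when $j$ is due in sweep $\sigma$. At that moment none of the
wire coordinates of $j$ has been raised in the current sweep. Hence
$A_{\sigma,k}$ can be computed without evaluating the circuit. Also
$A_{\sigma,k}=(1+O(\ve))A_k$, where $A_k=\tr(e^BP_j)$ does not depend on
$\sigma$ and lies between $1-O(\beta)$ and $6+O(\beta)$. Define $y_{0,k}$ and
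$y_{1,k}$ by
\begin{equation}\label{eq:tune}
y_{0,k}+\tfrac12y_{1,k}=\frac{e^{\eta\ve}A_{0,k}}{(1+\ve)g_0},\qquad
\tfrac12e^{-\ve}y_{0,k}+e^{-\ve/2}y_{1,k}=\frac{e^{\eta\ve}A_{1,k}}{(1+\ve)g_1}.
\end{equation}
Solving the system gives
\begin{equation}\label{eq:y}
y_{\sigma,k}=\tfrac23(1+O(\ve))A_k\in[\tfrac12,5].
\end{equation}
Let $Y$ equal $y_{\sigma,k}/8$ on $\Gamma_{\sigma,k}$ and $\ve^2$ on the timer.
On the bulk, let it take the common value for which $\tr Y=\tr e^B$. This value
is $1+O(\beta)$, because $L\le\beta n$. The left sides in \eqref{eq:tune} are
the values of $b_j$ when the two correct variables are due.

\paragraph{Background.}
With sums running over the driver and the node variables, give every background
variable the matrices
\begin{equation}\label{eq:bg}
P_\bg=B+pI-\sum_j\frac{P_j}{m\norm{P_j}},\qquad
C_\bg=-\ln Y+\tfrac1{10}I-\sum_j\frac{C_j}{m\norm{P_j}}.
\end{equation}
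Here $p$ is chosen so that the largest eigenvalue of $P_\bg$ is $m'/m$. Both
sums have norm $O(1/m)=O(\beta)$, since each block is used by $O(1)$ of their
terms. Therefore $P_\bg=I+O(\beta)$ is positive definite. The entries of $C_\bg$
are positive: they are $\frac1{10}+O(\beta)$ on the bulk, $O(1)$ on the groups,
and $O(\ln(1/\ve))$ on the timer. Each background variable starts at $1/m'$, so
\[P(x^0)=B+pI,\qquad C(x^0)=-\ln Y+\tfrac1{10}I.\]
At $x=x^0+z^t$ we therefore have $\local_j=a_j(t)/b_j(t)$ and
$\glob=\tr e^{X_t}/\tr Y_t$, up to the common factor $e^{p+1/10}$. This factor
affects no decision of the algorithm, and we omit it.

\subsection*{Correctness analysis}

We show that JY follows the schedule. By \eqref{eq:round}, advancing $t$ by a
round multiplies $e^{X_t}$ by $e^{3\ve/2}$. It multiplies $Y_t$ by
$e^{-3\ve/2}$, except that the timer entry shrinks faster. The timer thus always
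carries an $O(\ve^2)$ fraction of $\tr Y_t$ and of $b_d(t)$.

\begin{lemma}\label{lem:global}
In the first state of sweep $h$ we have $\glob=(1+O(\ve^2))g_h$.
\end{lemma}

\begin{proof}
By the preceding remark it suffices to treat $h=0$ and $h=1$. The case $h=0$
holds because $\tr Y=\tr e^B$.

Sweep $0$ adds $\frac34\ve$ to every bulk and wire coordinate of $X_t$. The
matrices it adds to $U_{0,k}$ and $U_{1,k}$ sum to $\frac32\ve I$, and both
blocks start at $B_0$. So it multiplies $\tr e^{X_t}$ by
$1+\frac34\ve+O(\ve^2)$. On the covering side it adds $\frac34\ve$ to the bulk,
$\ve$ to $\Gamma_{0,k}$, and $\frac12\ve$ to $\Gamma_{1,k}$. By \eqref{eq:y}, it
multiplies $\tr Y_t$ by $1-\frac34\ve+O(\ve^2)$.
\end{proof}

In a state $t$ of sweep $h$, define the \emph{excess} of variable $j$ as
\[F_j=\frac1\ve\ln\frac{a_j(t)}{(1+\ve)\,g_h\,b_j(t)}.\]

\begin{lemma}\label{lem:excess}
In each state of a sweep other than the last, the variable that is due has
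excess at most $-\eta$, and all others have excess at least $\eta$. In the last
state all variables have excess at least $\eta$.
\end{lemma}

\begin{proof}
\emph{Background variables.} The estimates following \eqref{eq:bg} give
$a_\bg\ge(1-O(\beta))\tr e^{X_t}$ and $b_\bg\le(\frac1{10}+O(\beta))\tr Y_t$.
Since $\glob$ never decreases, Lemma~\ref{lem:global} gives
$a_\bg/b_\bg\ge9g_h$.

\medskip\noindent
\emph{The driver.} Take the trace of the two identities in \eqref{eq:round}
against $e^B$ and $Y$ respectively, and subtract. In state $0$ this yields
\[2(a_d-b_d)+\sum_{j\text{ correct}}(a_j-b_j)=-\ve^2/2.\]
By \eqref{eq:y}, each term of the sum is $O(\ve)$. As $a_d=\Theta(n)$ and
$L\le\beta n$, we get $a_d/b_d=1+O(\beta\ve)$ in state $0$.

The bulk accounts for all but an $O(\beta)$ fraction of $a_d$ and $b_d$, and
only the driver changes it. The other contributions change by a factor
$1+O(\ve)$ during a round. So after $i\in\{0,1,2\}$ driver steps of the first
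round, $a_d/b_d=\exp(\frac32i\ve+O(\beta\ve))$. Hence $F_d=-1+O(\beta)$ in the
first state of each of its sweeps, and $F_d=\frac12+O(\beta)$ in the other
states. In later rounds the timer changes these values by only $O(\ve)$.

\medskip\noindent
\emph{Node variables.} Their excesses repeat exactly from round to round. Fix a
position $(\sigma,k)$ with correct variable $j$. It suffices to examine sweeps
$\sigma$ and $\sigma+1$, during which Lemma~\ref{lem:block} applies with
$\tau=\ve$. All variables of the position have the same covering matrix, the
same $2\times2$ blocks and the same number of wire coordinates. There are four
cases.

\smallskip
(i) \emph{The state in which $j$ is due.} Here $F_j=-\eta$ by \eqref{eq:tune}.
An incorrect variable $j'$ of the position has a wrong bit on some incoming wire
$e$. It therefore uses the coordinate of $e$ that the source of $e$ has already
raised in this sweep, whereas $j$ uses no raised wire coordinate. So
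$a_{j'}\ge a_j+\frac9{16}\ve$, and $F_{j'}=\Omega(1)$.

\smallskip
(ii) \emph{Earlier states of sweep $\sigma$.} The value $b_j$ and the wire
contribution to $a_j$ are the same as in case (i).

Suppose $k\ge1$. The step just before that of $j$ adds $\ve Q$ to
$U_{\sigma,k}$, which changes $a_j$ by $\ve H(Q,R)+O(\ve^2)$. The only other
earlier step that can affect $a_j$ is that of the driver, when $k=1$. It changes
$a_j$ by $O(\kappa\ve)$.

Suppose $k=0$. The only earlier step is that of the driver. It changes $a_j$ by
$\kappa\ve H(R,Q)+O(\ve^2)$.

In both cases Lemma~\ref{lem:block} shows that
$a_j\ge A_{\sigma,k}+\Omega(\beta^5\ve)$ in all earlier states. Thus
$F_j\ge-\eta+\Omega(\beta^5)\ge\eta$. An incorrect variable $j'$ has
$a_{j'}\ge a_j$, so the same bound holds for it.

\smallskip
(iii) \emph{Later states of sweep $\sigma$.} By \eqref{eq:y}, the step of $j$
multiplies $b_j$ by
\[1-\frac{1+\frac14}{1+\frac12}\,\ve+O(\ve^2)=1-\tfrac56\ve+O(\ve^2),\]
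and $b_j$ never increases. Every increment is positive semidefinite. By
Lemma~\ref{lem:block}, every variable $j'$ of the position therefore has
$a_{j'}\ge A_{\sigma,k}-O(\beta\ve)$. So $F_{j'}\ge\frac56-O(\beta)$.

\smallskip
(iv) \emph{States of sweep $\sigma+1$.} Let $M$ range over the nonzero
$2\times2$ blocks of $P_j$. Since the state in case (i), the block of $X_t$
corresponding to $M$ has gained some $\Delta\succeq\ve M$. Its contribution to
$a_j$, which was $\tr M+O(\beta)$, has thus grown by at least
$\ve\tr M^2-O(\beta\ve)$. Up to $O(\beta)$, the pair
$(\sum_M\tr M^2,\sum_M\tr M)$ equals
\[(1,1)\ \text{ for }k=0,\qquad(\tfrac52,3)\ \text{ for }0<k<L,\qquad
(\tfrac32,2)\ \text{ for }k=L.\]
In each case the ratio is at least $\frac34$. Every wire coordinate has also
gained at least $\frac34\ve$ since sweep $\sigma$ began. Hence every variable
$j'$ of the position has $a_{j'}\ge(1+\frac34\ve-O(\beta\ve))A_{\sigma,k}$.
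Combining this with the bound on $b_j$ from case (iii), and with
$g_{\sigma+1}=e^{3\ve/2}g_\sigma$, we obtain
\[F_{j'}\ge\tfrac34+\tfrac56-\tfrac32-O(\beta)=\tfrac1{12}-O(\beta).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:follow}
JY follows the schedule for at least $(\frac12-O(\beta))N/\ve$ rounds. During
this time each sweep is one phase, exactly one variable is eligible at each
execution of step 2(d), and this variable increases by $\ve$.
\end{lemma}

\begin{proof}
All loads start below $2\ln(1/\ve)+3$, and a round adds at most $2\ve$ to each.
Since $N\ge1/\ve$, they stay below $N$ for the stated number of rounds. By
Lemma~\ref{lem:jy}, step 2(c) does not stop the run.

We argue by induction on the steps. Suppose $g$ was set in the first state of
sweep $h$. Then $g=(1+O(\ve^2))g_h$ by Lemma~\ref{lem:global}. This error is
smaller than the margin $\eta\ve$ in Lemma~\ref{lem:excess}. So in each state
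before the last, only the variable that is due is eligible. It has
$\max\{\norm{P_j},\norm{C_j}\}=1$, and so step 2(d) adds exactly $\ve$ to it. In
the last state no variable is eligible, and $g$ is set again.
\end{proof}

Only one variable is ever eligible here. The lemma therefore holds for
\emph{every} rule that distributes an increment of norm $\ve$ among the eligible
variables.

\subsection*{Running time analysis}

The first bound below is the usual count for the sequential
method~\cite{Young01}. The second is the valid part of~\cite[Lemma~8]{JY12}.

\begin{lemma}\label{lem:upper}
On every instance JY makes $O(nN/\ve)$ iterations, and increases each variable
at most $D=O(N\ln(mN)/\ve)$ times. This remains true if $g$ is reset in every
iteration.
\end{lemma}

\begin{proof}
Each increment adds at least $\ve$ to $\tr P(x)$, or adds $\ve$ to the load of a
coordinate that has not been removed. By Lemma~\ref{lem:jy}, $\tr P(x)=O(nN)$. A
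coordinate is removed after at most $N/\ve+1$ such additions. This proves the
first bound.

At step 2(d) both $\norm{P(x)}$ and $\norm{C(x)}$ are $O(N)$, so
$\delta=\Omega(\ve/N)$. The quantity $x_j\norm{P_j}$ starts at $1/m$ and remains
$O(N)$. It can therefore be multiplied by $1+\delta$ only $O(N\ln(mN)/\ve)$
times.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\ve\le\ve_0$ and $m,n\ge1/\beta$ there is a feasible instance, with
blocks of size at most two, on which JY has $\Omega(\log(mn)/\ve^2)$ phases of
$\Omega(\min\{m,n\})$ iterations each. For $m\ge n$, the worst-case number of
iterations is therefore
\[\Theta\bigl(n\log(mn)/\ve^2\bigr).\]
For $m<n$, the lower bound is tight within a factor $O(\log(mN))$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:follow} to any circuit with
$L=\lfloor\beta\min\{m,n\}\rfloor$ nodes. Lemma~\ref{lem:upper} gives the upper
bounds $O(nN/\ve)$ and $O(mD)$.
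\end{proof}

\begin{theorem}\label{thm:hard}
Fix a rational $\ve\le\ve_0$. Given a feasible rational instance and an index
$j$, approximating the output $x^*_j$ of JY within additive error $1/20$ is
$\mathsf{P}$-hard under logspace reductions.
\end{theorem}

\begin{proof}
Evaluating topologically ordered NAND circuits of fan-out at most two is
$\mathsf{P}$-complete~\cite{GHR95}. We may assume that the output is the gate
$L$. Build the instance with $m=n=\lceil L/\beta\rceil$.

Only the background matrices can have irrational entries. Round their nonzero
entries to rationals within $\ve^3$. This changes $P(x^0)$ and $C(x^0)$ by
$O(\ve^2)$ in norm, and leaves \eqref{eq:round} exact. The eigenvalues of $X_t$
always lie in an interval of bounded length. So in every state, $\glob$ and the
values $a_j,b_j$ change by a factor $1+O(\ve^2)$, and Lemma~\ref{lem:follow}
still holds. Each entry is one of finitely many fixed Lipschitz functions of
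$1/n$ and of the numbers of nodes of each type divided by $n$. Which function
applies is determined by the local structure of the circuit. Constant precision
suffices, so the instance can be written in logarithmic space.

By Lemmas~\ref{lem:jy} and~\ref{lem:upper}, JY outputs a vector $x^*$ with
$\norm{P(x^*)}\le1+O(\ve)$. Variables never decrease, so by
Lemma~\ref{lem:follow} every correct variable has $x^*_j\ge\frac12-O(\beta)$.
The correct variables thus contribute at least $\frac34-O(\beta)$ to every wire
coordinate of $P(x^*)$. An incorrect variable has coefficient $\frac34$ on some
wire coordinate, so its value is at most $\frac13+O(\beta)$. Error $1/20$ is
small enough to tell these cases apart. Finally, the variable $(0,L,(1,1))$ is
correct exactly when the circuit outputs $0$.
\end{proof}

Our instance uses many covering constraints. With only one, each step of the
driver makes all other variables more expensive, and a second kind of block is
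needed to cancel this effect. The following theorem is proved in the appendix.

\begin{theorem}\label{thm:pure}
For every $\ve\le\ve_0$ there is a constant $K$ with the following property. For
all $m,n\ge K$, there is a feasible instance with $C_j=c_jI$ for all $j$ on
which one phase of JY has at least $\min\{m,n\}/K$ iterations.
\end{theorem}

\subsection*{Removing the phases}

In our instances the slow steps all occur after $\glob(x)$ has overtaken the
threshold $(1+\ve)g$. Preventing this is enough. The proof below never compares
the packing prices of different iterations.

\begin{theorem}\label{thm:repair}
Let $\ve\in(0,1/2]$, and change step 2(b) so that it sets $g=\glob(x)$ in every
iteration. On a feasible instance, the algorithm then outputs a solution of
{\bf Q1} within
\[T=O\bigl(N^2\ln(mN)/\ve^2\bigr)=O\bigl(\ve^{-4}\log^2(mn)\log(mn/\ve)\bigr)\]
iterations. If it is made to report $\mathsf{infeasible}$ when it has not
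finished after $T$ iterations, it solves {\bf Q1} on all instances.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:jy}, we only need to bound the number of iterations on a
feasible instance. Let $u\ge0$ satisfy $P(u)\preceq I\preceq C(u)$. For each
covering coordinate $i$ put
\[\pi_{ij}=\frac{u_j(C_j)_{ii}}{C(u)_{ii}},\qquad\text{so that}\qquad
\sum_j\pi_{ij}=1,\quad \pi_{ij}\le u_j(C_j)_{ii}.\]
In iteration $t$, let $J_t$ be the set of eligible variables, and let
$f_i(t)=\sum_{j\in J_t}\pi_{ij}$. Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:budget}
\sum_tf_i(t)\le D\qquad\text{for every }i.
\end{equation}
Let $W_t=\tr e^{-C(x)}$. Let $w_i(t)=e^{-C(x)_{ii}}/W_t$, or $0$ if $i$ has been
removed, and let $\rho_t=e^{P(x)}/\tr e^{P(x)}$. Since $g=\glob(x)$, every
$j\notin J_t$ satisfies $\tr(\rho_tP_j)\ge(1+\ve)\sum_iw_i(t)(C_j)_{ii}$.
Therefore
\[1\ge\tr(\rho_tP(u))\ge\sum_{j\notin J_t}u_j\tr(\rho_tP_j)
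\ge(1+\ve)\sum_iw_i(t)(1-f_i(t)).\]
As $\sum_iw_i(t)=1$, this implies
\begin{equation}\label{eq:progress}
\sum_iw_i(t)f_i(t)\ge\ve/2.
\end{equation}

The sequence $W_t$ is non-increasing and lies in $[e^{-N},n]$. Group the
iterations by the value of $\lfloor\ln(n/W_t)\rfloor$. This gives $O(N)$
intervals. Loads never decrease, so $w_i(t)\le e\,w_i(t_0)$ throughout an
interval that starts at $t_0$. Summing \eqref{eq:progress} over the interval and
using \eqref{eq:budget}, we find that its length is at most
$(2/\ve)\sum_ie\,w_i(t_0)D=2eD/\ve$. The total is $O(ND/\ve)$.
\end{proof}

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:jy}]
We follow~\cite{JY12}. Write $\local_j=a_j/b_j$ and $\glob=Z/W$, with the
numerators and denominators of step 2(a). A feasible $u$ has $\sum_ju_ja_j\le Z$
and $\sum_ju_jb_j\ge W$. So some $j$ has $\local_j\le\glob$.

By the Golden--Thompson inequality, an increment raises $\ln Z$ by at most
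$(1+\ve)\sum_j\alpha_ja_j/Z$. It lowers $\ln W$ by at least
$(1-\ve/2)\sum_j\alpha_jb_j/W$. Since $\glob$ never decreases, we have
$g\le\glob$, and so eligible variables satisfy $a_j/Z\le(1+\ve)b_j/W$. Removing
a coordinate only lowers $W$. Hence $\ln Z+(1+\ve)^3\ln W$ never increases. Its
initial value is at most $\norm{P(x^0)}+9\ln n\le5\ve N$.

At the start of any iteration $W\ge e^{-N}$, and therefore
$\norm{P(x)}\le\ln Z\le5\ve N+(1+\ve)^3N$. The iteration adds at most $\ve$ to
$\norm{P(x)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The derivative of $X\mapsto\tr(e^XM)$ at $B_0$ in direction $\Delta$ is
$H(\Delta,M)$, and its second derivatives are bounded on bounded sets. This
gives the first estimate. The second follows from $e^{sB_0}=I+O(\beta)$. For
$\beta=0$ the two lines are orthogonal, so $\norm{Q+R-I}=O(\beta)$. Integrating
entry by entry,
\[H(Q,R)=\frac{(1-\beta)^2e^\beta+e^{-\beta}-2(1-\beta)\frac{\sinh\beta}{\beta}}
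{2(1+(1-\beta)^2)}.\]
The denominator is $4+O(\beta)$. The numerator equals
\[e^\beta(1-\beta-e^{-\beta})^2-2(1-\beta)\Bigl(\frac{\sinh\beta}\beta-1\Bigr)
=-\frac{\beta^2}3+O(\beta^3).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
\emph{A rapidly falling price.} Let
$G=\bigl(\begin{smallmatrix}0&\beta\\ \beta&0\end{smallmatrix}\bigr)$ and
$E_0=\diag(0,1)$. For $t\ge0$, the matrix $G-tE_0$ has one eigenvalue that is at
least $0$ and one that is at most $-t$. Its top eigenvector makes the angle
$\theta(t)=\frac12\arctan(2\beta/t)$ with the first axis, where
$\theta(0)=\pi/4$. Let $t_1$ be a large multiple of $\ve$, let $r$ be a unit
bottom eigenvector of $G-t_1E_0$, and put
\[\mu=e^{-t_1},\qquad
\phi(t)=r^{\mathsf T}e^{G-tE_0}r+\mu\tr\bigl(e^{B_0}(Q+R)\bigr).\]
Then $\phi\ge\mu$ everywhere and $\phi(t_1)\le4\mu$. For $t\le t_1-1$,
\[\phi(t)\ge\sin^2\bigl(\theta(t_1-1)-\theta(t_1)\bigr)=\Omega(\beta^2t_1^{-4}).\]
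Let $t_*$ minimize $e^{3t}\phi(t)$ over the multiples of $\ve$ in
$[t_1-1,t_1]$. Then $\phi(t_*)\le4e^3\mu$. If $t_1$ is large enough, it follows
that
\begin{equation}\label{eq:drop}
\phi(t)\ge e^{3\ve}\phi(t_*)\qquad
\text{for all multiples $t$ of $\ve$ with }0\le t<t_*.
\end{equation}

\emph{The instance.} Let $L=\lfloor\min\{m,n\}/K\rfloor$. Below, $o(1)$ denotes
a quantity that tends to $0$ as $K\to\infty$, uniformly in $m,n\ge K$. Use
$2\times2$ blocks $V_0,\dots,V_L$ and $U_0,\dots,U_{L+1}$. Let $B$ equal $G$ on
each $V_k$, $B_0$ on each $U_k$, and $0$ elsewhere. Let $E$ equal $E_0$ on each
$V_k$ and $0$ elsewhere. The driver has $P_d=I-E$ and $C_d=I$, which makes the
instance feasible. Put
\[\nu=\tfrac12\mu^2\ve\,|H(Q,R)|,\qquad\phi_0=\phi(t_*)+\nu,\qquad
\phi_k=\phi(t_*)-\nu\quad(k\ge1).\]
For $0\le k\le L$, the matrix $P_k$ equals $rr^{\mathsf T}$ on $V_k$, $\mu R$ on
$U_k$, and $\mu Q$ on $U_{k+1}$. Its covering coefficient is
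$c_k=e^{2\ve}\phi_k/((1+\ve)n)$. The remaining variables are background
variables, with $P_\bg$ as in \eqref{eq:bg} and $C_\bg=I/10$. They have
$\local_\bg\ge9\,\glob$, so they are never eligible.

\emph{The run.} Consider a state in which the driver has gained $t\le t_*$, and
each variable in a set $J\subseteq\{0,\dots,L\}$ has gained $\ve$. The load is
at most $t_1+O(1)$, which is below $N$ for large $K$. Up to a multiple of $I$,
the matrix $P(x)$ equals $X=B-tE+\ve\sum_{k\in J}P_k$, and
$\tr e^X=(1+o(1))n$. With $a_k=\tr(e^XP_k)$ we get
\begin{equation}\label{eq:pure}
\local_d=(1+o(1))\,\glob,\qquad
\frac{\local_k}{(1+\ve)g}=(1+o(1))\,\frac{a_k}{\phi_k}\cdot\frac{\glob}{e^{2\ve}g}.
\end{equation}
A variable that is eligible alone gains exactly $\ve$. A step of the driver
multiplies $\glob$ by $(1+o(1))e^{2\ve}$. The steps of all of $0,\dots,L$
together multiply it by $1+o(1)$.

While $J$ is empty, $a_k=\phi(t)$. We have $\glob\ge g$ and
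$\nu\le\mu\ve\phi(t_*)$. So by \eqref{eq:drop} and \eqref{eq:pure}, none of
$0,\dots,L$ is eligible for $t<t_*$. The driver therefore makes one step per
phase until $t=t_*$. After that step $\glob=(1+o(1))e^{2\ve}g$, and the driver
is not eligible. For large $K$, variable $k$ is now eligible if
$a_k\le\phi_k-\nu/2$, and is not eligible if $a_k\ge\phi_k+\nu/2$.

At first all $a_k$ equal $\phi(t_*)$, so only variable $0$ is eligible. Apply
Lemma~\ref{lem:block} with $\tau=\mu\ve$. The step of variable $k$ lowers
$a_{k+1}$ and $a_{k-1}$, where these exist, by $(2+O(\beta))\nu$. It raises the
contribution of $U_k$ and $U_{k+1}$ to $a_k$ by $(2-O(\beta))\mu^2\ve\ge10\nu$.
It does not lower the contribution of $V_k$, because the trace exponential is
convex. No other $a_i$ changes. So after the step of a variable $k<L$, the only
eligible variable is $k+1$. The phase thus contains at least $L+1$ iterations.
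\end{proof}

\end{document}
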